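# A Phase Transition in the Size of Transformer Networks on Long Sequences, with Application to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing Transformer approximation bounds for Hölder and Sobolev classes are exponential in the sequence length $n$. We determine how the required number of parameters depends jointly on $n$ and the $L^p$ error $\varepsilon$, with no restriction on the weights. The unit ball of $W^{1,p}$ has a phase transition at $p=2$. On long sequences, the optimal size is $\exp(\Theta(\varepsilon^{-2}n^{1-2/p}\log n))$ for $p>2$ and $n^{\Theta(\varepsilon^{-2})}$ for $p=2$. For $p<2$, six layers of width $\exp(O(\varepsilon^{-p}\log\frac1\varepsilon))$ suffice for every $n$, and $\exp(\Omega(\varepsilon^{-p}))$ parameters are necessary. For $\gamma$-Hölder targets, the optimal size is $n^{\Theta(\varepsilon^{-2/\gamma})}$ for every finite $p$. Attention that only averages the tokens attains the Hölder bounds and the bounds for $p\ge2$, but cannot attain those for $p<2$. Finally, for regression on long windows of a smooth contractive Markov chain, least squares over Transformers attains the minimax rate $(\log n/\log m)^\gamma$ from $m$ observations.

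## 1 Introduction

Transformers [30] are universal approximators of sequence-to-sequence maps [31]. Jiao, Lai, Sun, Wang and Yan [18] gave rates for the standard softmax architecture at fixed depth. For $n$ tokens in $[0,1]^{d_x}$, their networks have of order $\varepsilon^{-d_xn/\gamma}$ parameters for $\gamma$-Hölder targets and $\varepsilon^{-d_xn}$ for $W^{1,p}$ targets. They also showed that column averaging is enough attention for the Hölder rate, and derived regression rates for dependent observations. Later work treats higher smoothness [22], lower bounds [16], and optimality under continuous parameter selection [10].

These results fix $n$ and let $\varepsilon\to0$. For targets that may depend on every token, the upper bounds are exponential in $n$, and the regression rates become informative only after exponentially many observations. They therefore leave open what happens on long sequences. The authors of [18] ask under what conditions Transformers can mitigate this curse of dimensionality.

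We answer this question for the function classes of [18], without adding a sparsity, locality or manifold assumption. Our contributions are the following.

- For Hölder targets in every $L^p$ with $p<\infty$, and for $W^{1,p}$ targets with $2\le p<\infty$, we determine the logarithm of the optimal number of parameters up to constant factors. The constants are independent of $n$ and $\varepsilon$. The lower bounds allow arbitrary depth and arbitrary real weights.

- For $W^{1,p}$ targets with $p<2$, we construct Transformers in which only the positional encoding grows with $n$. The exponent of their size is optimal up to a factor $\log(1/\varepsilon)$. No averaging Transformer has this independence of $n$.

- We find the minimax rate of Hölder regression on long windows of dependent tokens. It is attained up to a constant factor by Transformers with unconstrained weights.

### 1.1 Organization

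Section 2 sets up the problem and states the four theorems. Section 3 discusses earlier work and the remaining gaps. Section 4 contains the proofs.

## 2 Summary of Results

*Notation.* We write $d=d_xn$ and identify $[0,1]^{d_x\times n}$ with $[0,1]^d$. The Euclidean norm is $|\cdot|$. The norm $\|\cdot\|_p$ refers to the uniform probability measure, and for a vector field it is the $L^p$ norm of the Euclidean length. We write $\sigma_R$ for the ReLU, $\sigma_S$ for the column-wise softmax, and $\mathcal C_B$ for clipping to $[-B,B]$. Positive constants $c,C,\varepsilon_0$ may depend on $d_x,p,\gamma$, but **never on $n$, $\varepsilon$ or the sample size**. For positive integers $k,d$, put
$$M(k,d)=\binom{k+d}{d}.$$

### 2.1 Approximation Rates for Hölder and Sobolev Functions

We use the architecture of [18]. A network $\mathcal N\in\mathcal T(D,H,S,W,L)$ starts from $Z=E_{in}X+P\in\mathbb R^{D\times n}$. Each of its $L$ layers applies
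$$Z\mapsto Z+\sum_{h=1}^HW_h^{(O)}W_h^{(V)}Z\,\sigma_S\big[(W_h^{(K)}Z)^\top W_h^{(Q)}Z\big]$$
with heads of size $S$, and then
$$Z\mapsto Z+W^{(2)}\sigma_R\big[W^{(1)}Z+b^{(1)}\mathbf 1_n^\top\big]+b^{(2)}\mathbf 1_n^\top$$
with $W$ hidden units. The output is $E_{out}Z\in\mathbb R^{d_x\times n}$. The number of parameters is
$$N=D(2d_x+n)+L(4HSD+2WD+W+D).$$
We call the network *averaging* if all key and query matrices vanish.

The target classes are the unit balls used in [18]. For $0<\gamma\le1$ and $1\le p<\infty$,
$$\mathcal H^\gamma=\Big\{f:\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\gamma}\le1\Big\},\qquad
\mathcal W^{1,p}=\Big\{f:\|f\|_p^p+\sum_{i=1}^d\|\partial_if\|_p^p\le1\Big\}.$$

**Definition 1.** Let $N^*(\mathcal G,p,\varepsilon)$ be the least $N$ with the following property. For every $F:[0,1]^{d_x\times n}\to\mathbb R^{d_x\times n}$ with all entries in $\mathcal G$, some Transformer with at most $N$ parameters satisfies
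$$\max_{i,j}\|\mathcal N_{i,j}-F_{i,j}\|_p\le\varepsilon.\tag{1}$$

We measure error per entry so that accuracies at different lengths are comparable. In the Frobenius-valued norm of [18], (1) gives error at most $d\varepsilon$.

**Theorem 1.** *Consider either of the following cases:*

1. *$\mathcal G=\mathcal H^\gamma$, $1\le p<\infty$ and $k=\lceil\varepsilon^{-2/\gamma}\rceil$;*
2. *$\mathcal G=\mathcal W^{1,p}$, $2\le p<\infty$ and $k=\lceil d^{1-2/p}\varepsilon^{-2}\rceil$.*

*For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$M(k,d)^c\le N^*(\mathcal G,p,\varepsilon)\le M(k,d)^C.$$
*The upper bound is attained by averaging Transformers with $H=1$ and $L=4$.*

**Theorem 2.** *Let $1\le p<2$, $0<\varepsilon\le\varepsilon_0$ and $k=\lceil\varepsilon^{-p}\rceil$. For every $n$ and every $F$ with entries in $\mathcal W^{1,p}$, some Transformer with*
$$L=6,\qquad S=\max\{2,d_x\},\qquad D,H,W\le e^{Ck\log k}$$
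*satisfies (1). If $d\ge k$, then*
$$\max\{n,e^{ck}\}\le N^*(\mathcal W^{1,p},p,\varepsilon)\le n\,e^{Ck\log k}.$$

We add two remarks. First, Theorem 1 connects two regimes. For fixed $n$ and $\varepsilon\to0$, it gives $\log N^*\asymp d\log(1/\varepsilon)$, consistent with [18]. For $n\ge\varepsilon^{-C}$, it gives the much smaller sizes in Table 1.

Second, each output position in Theorem 2 may have its own target, depending on all $n$ tokens. The attention and feed-forward matrices nevertheless have sizes independent of $n$.

**Table 1.** Number of parameters for $L^p$ error $\varepsilon$ when $n\ge\varepsilon^{-C}$.

| Target | Bound in [18] | This paper | Attained by averaging |
|---|---|---|---|
| $\mathcal H^\gamma$, $p<\infty$ | exponential in $n$ | $n^{\Theta(\varepsilon^{-2/\gamma})}$ | yes |
| $\mathcal W^{1,p}$, $p>2$ | exponential in $n$ | $\exp(\Theta(\varepsilon^{-2}n^{1-2/p}\log n))$ | yes |
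| $\mathcal W^{1,2}$ | exponential in $n$ | $n^{\Theta(\varepsilon^{-2})}$ | yes |
| $\mathcal W^{1,p}$, $p<2$ | exponential in $n$ | $n\exp(O(\varepsilon^{-p}\log\frac1\varepsilon))$ at depth 6 | not at bounded depth |

### 2.2 Nonparametric Regression

We consider the sliding-window model
$$y_t=f^*(x_{t-n+1},\dots,x_t)+\xi_t,\qquad n\le t\le m.$$
The $\xi_t$ are i.i.d., centered, bounded by $1$ in absolute value, and independent of the tokens. Let $\Pi$ be the law of a window. Its density can be exponentially large in $n$, so we place our assumption on the transitions.

**Assumption 1.** The tokens form a stationary Markov chain with mixing coefficients $\beta(s)\le\beta_0s^{-r}$ for some $r>0$. It is generated by
$$x_1=\Psi_0(u_1),\qquad x_t=\Psi(x_{t-1},u_t),$$
where the $u_t$ are independent and uniform on $[0,1]^{d_x}$. For some $\rho<1$ and $A<\infty$,
$$|\Psi(x,u)-\Psi(x',u')|\le\rho|x-x'|+A|u-u'|.$$
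The innovations can be recovered: $\Theta_0(\Psi_0(u))=u$ and $\Theta(x,\Psi(x,u))=u$. Here $\Psi_0,\Theta_0,\Theta$ are $A$-Lipschitz maps between unit cubes.

Independent uniform tokens satisfy this assumption. So does the chain on $[0,1]$ with transition density $1+\frac12(2x-1)(2x'-1)$, with $\Theta$ its conditional distribution function. The window density of this chain reaches $(3/2)^{n-1}$.

Put $D_m=\lceil m^{1/100}\rceil$. Let $\hat f_m$ minimize the empirical mean squared error, to within $1/m$, over
$$\mathcal F_m=\{\mathcal C_1\mathcal N_{1,1}:\mathcal N\in\mathcal T(D_m,1,D_m,D_m,5)\}.$$

**Theorem 3.** *Under Assumption 1, let $n\ge2$ and $n^C\le m\le e^{\sqrt n}$. Then*
$$\sup_{f^*\in\mathcal H^\gamma}\mathbb E\|\hat f_m-f^*\|_{L^2(\Pi)}^2\le C\Big(\frac{\log n}{\log m}\Big)^\gamma.$$
*If the noise is uniform on $[-1,1]$, every estimator has worst-case risk at least $c(\log n/\log m)^\gamma$. The constants may also depend on $A,\rho,\beta_0,r$.*

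Thus any fixed accuracy needs only polynomially many observations in the window length. In this range of $m$, both the rate $m^{-\gamma/(\gamma+d)}$ of [18] and the classical rate $m^{-2\gamma/(2\gamma+d)}$ tend to $1$ as $n\to\infty$.

### 2.3 Approximation by Averaging Transformer Networks

The Kolmogorov–Arnold construction in [18] suggests that the essential task of attention is to sum the columns. Theorem 1 confirms this up to polynomial factors in its two cases. For $p<2$, it fails.

Consider the reversal map $F_{i,j}(X)=\frac12X_{i,n+1-j}$. Its entries belong to $\mathcal W^{1,p}$ for every $p$.

**Theorem 4.** *If an averaging Transformer approximates the reversal map with $L^1$ error at most $2^{-10}$ in every entry, then*
$$DL(L+1)\log(nW+1)\ge\tfrac18\lfloor n/2\rfloor-\log2.$$
*This remains true if the biases may depend on the position, as in the generalized layers of [18].*

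At bounded depth, averaging therefore needs $\Omega(n^2/\log n)$ parameters, since $N\ge\max\{Dn,W\}$. For $p<2$ and fixed accuracy, softmax attention needs only $O(n)$ for the whole class.

## 3 Discussions and Related Works

**Approximation in high dimension.** The closest precedent for Theorem 1 is due to Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [17]. They determine, up to constants in the exponent, how many random ReLU features approximate a Lipschitz function in $L^2$. Related bounds for Hilbert Sobolev spaces appear in [21]. Our upper bounds in $L^2$ use the same Fourier truncation and are not new in substance.

The lower bounds of [17] concern linear spans, whereas ours apply to fully trainable networks. For $p>2$, our upper bound needs a new dimension-free estimate, in which the approximant is a sum of clipped polynomials (Proposition 1). Its proof borrows the level decomposition of Marcinkiewicz interpolation. Passing from pseudo-dimension to approximation lower bounds follows [23, 28].

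**Low-influence functions.** Theorem 2 is related to Friedgut's junta theorem [12] and its continuous versions [3, 9], which already give dimension-free structure under influence conditions. The nearly optimal exponent needs more than a junta theorem.

Lemma 2 is a variant of the Fourier concentration theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [19], who also indicate an extension to real-valued functions. We take the random partition from their work, which builds on Bourgain and Kalai [8], and give a direct proof by relative entropy. We then pass from $L^2$ to $L^p$ using Assouad's snowflake embedding [2].

**Long sequences and the role of attention.** Weak dependence on sequence length is known for sparse targets and norm-bounded attention [11], for anisotropic and mixed smoothness [29], and for prescribed token dependence [10]. Our classes impose none of these structures. Retrieval tasks were used to separate attention from other architectures in [27], and VC arguments at infinite precision appear in [20]. Theorem 4 applies these ideas with the layer-by-layer counting of [5].

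**What remains open.** We do not determine the constants in the exponents, and our Sobolev constants deteriorate as $p\to2$ from either side. A factor $\log k$ remains in Theorem 2. It enters through Lemma 2, and the analogous factor separates [19] from the Fourier entropy–influence conjecture.

The restriction $p<\infty$ is necessary in the Hölder case. Every assignment of $\pm1/3$ to the $2^d$ vertices extends to a member of $\mathcal H^\gamma$. By Sauer's lemma and (4) below, uniform error less than $1/3$ therefore needs $e^{cd}$ parameters.

## 4 Proofs

We first collect some elementary facts. Let $\Lambda_k=\{\nu\in\mathbb Z^d:|\nu|^2\le k\}$ and $M=M(k,d)$. For every positive integer $a$,
$$M\ge k+d,\qquad M(ak,d)\le M^a,\qquad M^{1/4}\le|\Lambda_k|\le M^2.\tag{2}$$
The first two inequalities hold because $M$ counts monomials of degree at most $k$ in $d$ variables. For the upper bound on $|\Lambda_k|$, there are at most $M$ choices of $(|\nu_i|)_i$ and at most $2^{\min(k,d)}\le M$ choices of signs.

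For the lower bound, if $k\le d$, then $|\Lambda_k|\ge(2d/k)^k$ and $M\le(2ed/k)^k$. If $k>d$, then $|\Lambda_k|\ge(2\lfloor\sqrt{k/d}\rfloor+1)^d$ and $M\le(2ek/d)^d$. Both cases give $|\Lambda_k|^4\ge M$.

In our constructions, every sublayer writes into fresh coordinates, initially zero. Unused attention layers have $W^{(O)}=0$. Multiplication by a bit $b\in\{0,1\}$ uses
$$bz=\sigma_R[z-B(1-b)]-\sigma_R[-z-B(1-b)],\qquad|z|\le B.\tag{3}$$

A binary class with $N$ real parameters, computed by $t$ arithmetic operations, comparisons and exponentials, has VC-dimension at most $t^2N(N+19\log_2(9N))$ [1, Theorem 8.14]. Here $t\le CNn^2\le CN^3$. Thus, for every architecture with at most $N$ parameters, the pseudo-dimension satisfies
$$\operatorname{Pdim}\{\mathcal N_{1,1}\}\le CN^8.\tag{4}$$
Scaling and clipping do not increase it.

**Lemma 1.** *Let $\phi:[0,1]^d\to\mathbb R^{d_x\times n}$ be a ReLU network with $\ell$ hidden layers of width $w$. It is computed by an averaging Transformer with $H=1$, $L=\ell+2$ and $D,S,W\le C\ell(w+d)$.*

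*Proof.* Give token $j$ the one-hot encoding of $j$. By (3), the first layer copies $X_{:,j}$ into the $j$-th of $n$ blocks. The second attention layer multiplies the column average by $n$, so every token holds all of $X$. The next $\ell$ feed-forward layers compute the hidden layers of $\phi$. The last uses (3) to select column $j$ of $\phi(X)$, which is bounded on the cube. ∎

### 4.1 Proof of the Upper Bound in Theorem 1

**Proposition 1.** *Let $2\le p<\infty$, and suppose that $\|f\|_p\le\sqrt k$ and $\|\nabla f\|_p\le\sqrt k$ on $[0,1]^d$. There is a ReLU network $\phi$ with two hidden layers such that $\|f-\phi\|_p\le C$. Its width and Lipschitz constant are at most $M(k,d)^C$.*

*Proof.* Extend $f$ by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$. The approximants in Steps 1–3 are even in every coordinate, so their errors on the torus and on the cube agree.

**Step 1: Dimension-free estimates.** Let $P_tg(x)=\mathbb Eg(x+\sqrt{2t}Z)$ be the heat semigroup, where $Z$ is standard Gaussian. Let $\mathcal S_k$ be the orthogonal projection onto the span of $e^{i\pi\nu\cdot x}$, $\nu\in\Lambda_k$. For a vector field $V$, let $\mathcal RV=\Delta^{-1}\operatorname{div}V$, with mean zero. Then $f-\mathbb Ef=\mathcal R\nabla f$. Parseval's identity gives, for $s\ge0$,
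$$\|\mathcal RV\|_2\le\|V\|_2,\qquad
\|(I-\mathcal S_k)P_{s/k}\mathcal RV\|_2\le k^{-1/2}e^{-s}\|V\|_2.\tag{5}$$

For $2\le q<\infty$, we also have
$$\|(I-P_t)\mathcal RV\|_q\le C_q\sqrt t\,\|V\|_q.\tag{6}$$
Indeed, for smooth $g$ and a unit vector $v$, Gaussian integration by parts gives
$$v\cdot\nabla P_sg(x)=(2s)^{-1/2}\,\mathbb E\big[(v\cdot Z)\,g(x+\sqrt{2s}Z)\big].$$
By Hölder's inequality, $|\nabla P_sg|\le C_qs^{-1/2}(P_s|g|^{q'})^{1/q'}$, where $q'$ is conjugate to $q$. Hence $\|\nabla P_sg\|_{q'}\le C_qs^{-1/2}\|g\|_{q'}$. Now (6) follows by duality from
$$\langle(I-P_t)\mathcal RV,g\rangle=\int_0^t\langle V,\nabla P_sg\rangle\,ds.$$

If $p=2$, then (5) gives $\|f-\mathcal S_kf\|_2\le1$, and we go directly to Step 4 with this single polynomial and $J=1$. Assume now that $p>2$.

Replace $f$ by $P_{1/k}f$. This preserves the hypotheses and costs at most $C$ in $L^p$, by (6). The new function is smooth. By Cauchy–Schwarz on its Fourier series, it is bounded by $\sqrt k(1+\sqrt k)^{d/2}$. Thus $|f|\le2^J$ for a positive integer $J\le CM^2$.

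**Step 2: One polynomial for each error level.** We construct $Q_0,\dots,Q_{J-1}$ in the range of $\mathcal S_k$ such that
$$\sum_{j=0}^{J-1}2^{jp}\,\mathbb P(|f-Q_j|>2^j)\le C.\tag{7}$$

Put $V=\nabla f/\sqrt k$. Let $V_0$ be its restriction to $\{|V|\le1\}$, and for $l\ge1$ let $V_l$ be its restriction to $\{2^{l-1}<|V|\le2^l\}$. Let $\alpha_l$ be $2^{lp}$ times the measure of the corresponding set. Then
$$\sum_l\alpha_l\le1+2^p,\qquad\|V_l\|_q\le2^{l(1-p/q)}\alpha_l^{1/q}.$$
Define
$$f_l=\sqrt k\,\mathcal RV_l,\qquad t_{jl}=\frac{p(j-l)_+}{k},\qquad
Q_j=\mathbb Ef+\sum_l\mathcal S_kP_{t_{jl}}f_l.$$
Since $p>2$, (5) gives $\|Q_j\|_2\le C\sqrt k$. We have $f-Q_j=A_j+B_j$, where
$$A_j=\sum_{l<j}(I-P_{t_{jl}})f_l,\qquad B_j=\sum_l(I-\mathcal S_k)P_{t_{jl}}f_l.$$
Apply (6) with $q=2p$ to $A_j$, and (5) to $B_j$:
$$2^{-j/2}\|A_j\|_{2p}\le C\sum_{l<j}\sqrt{j-l}\;2^{-(j-l)/2}\alpha_l^{1/(2p)},$$
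$$2^{j(p/2-1)}\|B_j\|_2\le\sum_le^{-p(j-l)_+}\,2^{(j-l)(p/2-1)}\alpha_l^{1/2}.$$
Both right sides are convolutions with summable kernels on $\mathbb Z$; the second uses $p>2$. Young's inequality in $\ell^{2p}$ and in $\ell^2$ gives
$$\sum_j2^{-jp}\|A_j\|_{2p}^{2p}+\sum_j2^{j(p-2)}\|B_j\|_2^2\le C\sum_l\alpha_l\le C.$$
Markov's inequality proves (7).

**Step 3: Merging the levels.** Put $Q_J=0$ and
$$\tilde f=\sum_{j=0}^{J-1}\mathcal C_{3\cdot2^j}(Q_j-Q_{j+1}).$$
At a given point, say that level $j$ fails if $|f-Q_j|>2^j$. Level $J$ never fails. If no level fails, no term is clipped, and $|f-\tilde f|=|f-Q_0|\le1$.

Otherwise, let $j_0$ be the highest failing level. The terms with $j>j_0$ are not clipped and sum to $Q_{j_0+1}$. Hence
$$|f-\tilde f|\le2^{j_0+1}+3\sum_{j\le j_0}2^j\le8\cdot2^{j_0}.$$
By (7), $\|f-\tilde f\|_p\le C$.

**Step 4: The network.** By (2), the Fourier coefficients of each polynomial have $\ell^1$ norm at most $C\sqrt{k|\Lambda_k|}\le CM^2$. On the cube, $|\nu\cdot x|\le k$ for $\nu\in\Lambda_k$.

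Replace $\cos\pi t$ and $\sin\pi t$ on $[-k,k]$ by piecewise linear interpolants with mesh $1/(JM^2)$, constant outside that interval. This changes the approximant by at most $C$ everywhere on the cube. The interpolants form one hidden layer of width at most $C|\Lambda_k|kJM^2$. The clippings form a second layer of width $2J$; for $p=2$, this layer computes the identity. The Lipschitz constant is at most $CJM^2\sqrt k$. All these quantities are at most $M^C$. ∎

*Proof of the upper bound in Theorem 1.* Suppose that $p\ge2$, $R\ge1$ and $\|f\|_p,\|\nabla f\|_p\le R$. Apply Proposition 1 to $(\sqrt{k'}/R)f$ with $k'=\lceil CR^2/\varepsilon^2\rceil$. Rescaling gives error at most $\varepsilon/2$ with width $M(k',d)^C$.

For $f\in\mathcal W^{1,p}$, we may take $R=d^{1/2-1/p}$.

For $f\in\mathcal H^\gamma$, take $R=(\varepsilon/2)^{1-1/\gamma}$ and
$$f_R(x)=\inf_y\{f(y)+R|x-y|\}.$$
This function is $R$-Lipschitz and bounded by $1$. Since $t^\gamma\le\varepsilon/2+Rt$, it is uniformly within $\varepsilon/2$ of $f$. Apply the preceding argument to $f_R$ with exponent $\max\{p,2\}$.

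In both cases $k'\le Ck$, so $M(k',d)\le M(k,d)^C$ by (2). Place the networks for the $d$ entries in parallel and apply Lemma 1. This argument works for every $\varepsilon\le1$. ∎

### 4.2 Proof of the Upper Bound in Theorem 2

For $u:\{\pm1\}^s\to\mathbb C$, write $u=\sum_U\hat u(U)\chi_U$, where $\chi_U(x)=\prod_{i\in U}x_i$. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and put
$$D_iu(x)=\tfrac12\big(u(x)-u(x^{\oplus i})\big),\qquad I_p(u)=\sum_i\mathbb E|D_iu|^p.$$
Then $I_2(u)=\sum_U|U|\,|\hat u(U)|^2$. With $\operatorname{Ent}(Y)=\mathbb E[Y\log(Y/\mathbb EY)]$, the logarithmic Sobolev inequality [13] states that
$$\operatorname{Ent}(|u|^2)\le2I_2(u).\tag{8}$$

**Lemma 2.** *Let $|u|\le1$ and $1\le p<2$. Let $k\ge2$ be an integer and $0<\eta\le1/k$. There is a family $\mathcal U$ of at most $\eta^{-Ck}$ sets, each of size at most $k$, such that*
$$\sum_{U\notin\mathcal U}|\hat u(U)|^2\le\frac{4I_2(u)}k+2\eta^{2-p}I_p(u).$$

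*Proof.* Call $w(U)=|\hat u(U)|^2$ the weight of $U$.

**Step 1: A partition.** Choose $h$ with $k^2\le2^h<2k^2$, and color the coordinates independently and uniformly with $2^h$ colors. A set with $|U|\le k$ repeats a color with probability at most $|U|/k$. We can therefore fix a coloring for which these sets have total weight at most $I_2(u)/k$. Sets with $|U|>k$ also have total weight at most $I_2(u)/k$. Call the remaining sets *separated*.

Place the color classes at the leaves of a binary tree of depth $h$. Associate with each node the union $A$ of the classes below it. For $T\subseteq A$ and $y\in\{\pm1\}^{A^c}$, put
$$c_A(T,y)=\mathbb E_{x_A}[u(x_A,y)\chi_T(x_A)].$$
If $A$ has sibling $A'$ and parent $B$, Parseval's identity gives
$$\mathbb E_{z\in\{\pm1\}^{A'}}|c_A(T,(y,z))|^2=\sum_{T'\subseteq A'}|c_B(T\cup T',y)|^2.\tag{9}$$

**Step 2: A change of measure.** A configuration $\omega$ assigns a string $z_A\in\{\pm1\}^{A'}$ to each non-root node $A$. Concatenating the strings on the path to $A$ gives $y_A\in\{\pm1\}^{A^c}$. Let $\mathbb P_*$ be the uniform law on configurations.

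For each $U$, define a law $\mathbb P_U$ by drawing the strings from the root downward. Given the earlier strings, $z_A$ has density proportional to
$$z\mapsto|c_A(U\cap A,(y_B,z))|^2.$$
If this function vanishes identically, use the uniform density. For every node $A$ and every function $\psi$,
$$\sum_Uw(U)\,\mathbb E_U\psi(U\cap A,y_A)=\sum_{T\subseteq A}\mathbb E_y\big[|c_A(T,y)|^2\psi(T,y)\big].\tag{10}$$
At the root, this is the definition of $w$. If it holds at $B$, the weighted density of $(U\cap A,y_B)$ is the right side of (9). This is exactly the normalizing constant for $z_A$, so (10) holds at $A$.

Now use the chain rule for relative entropy, then (10), and finally (8) with Parseval's identity:
$$\begin{aligned}
\sum_Uw(U)\operatorname{KL}(\mathbb P_U\|\mathbb P_*)
&=\sum_{A\ne\text{root}}\ \sum_{T\subseteq A}\mathbb E_y\operatorname{Ent}_z\big(|c_A(T,(y,z))|^2\big)\\
&\le2\sum_{A\ne\text{root}}\ \sum_{i\in A'}\mathbb E|D_iu|^2=2hI_2(u).
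\end{aligned}$$
Thus the sets with relative entropy greater than $hk$ have weight at most $2I_2(u)/k$.

**Step 3: A short list of coordinates.** Define
$$\mathcal L(\omega)=\bigcup_{A\text{ leaf}}\{i\in A:|c_A(\{i\},y_A)|\ge\eta\}.$$
Since $|u|\le1$, Bessel's inequality gives $|\mathcal L(\omega)|\le2^h\eta^{-2}$ for every $\omega$.

A separated set meets each leaf at most once. Also, $c_A(\{i\},y)=\mathbb E_{x_A}[x_iD_iu]$. Hence (10) and Jensen's inequality give
$$\begin{aligned}
\sum_{U\text{ separated}}w(U)\,\mathbb P_U(U\not\subseteq\mathcal L)
&\le\sum_{A\text{ leaf}}\sum_{i\in A}\mathbb E_y\big[|c_A(\{i\},y)|^2\mathbf 1\{|c_A(\{i\},y)|<\eta\}\big]\\
&\le\eta^{2-p}I_p(u).
\end{aligned}$$

Let $\mathcal U$ consist of the separated sets with
$$\operatorname{KL}(\mathbb P_U\|\mathbb P_*)\le hk,\qquad\mathbb P_U(U\subseteq\mathcal L)\ge\tfrac12.$$
Adding the discarded weights proves the error bound.

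For any event $E$, data processing gives $\operatorname{KL}(\mathbb P_U\|\mathbb P_*)\ge\mathbb P_U(E)\log(1/\mathbb P_*(E))-\log2$. Therefore $\mathbb P_*(U\subseteq\mathcal L)\ge\frac14e^{-2hk}$ for every $U\in\mathcal U$. Each list has at most $(1+2^h\eta^{-2})^k$ subsets of size at most $k$. Summing over $U$ gives
$$|\mathcal U|\le4e^{2hk}(1+2^h\eta^{-2})^k\le\eta^{-Ck}.\qquad∎$$

Lemma 2 concerns bounded functions and $L^2$ error. The next result treats unbounded functions and $L^p$ error.

**Proposition 2.** *Let $1\le p<2$ and let $k\ge2$ be an integer. Suppose that $g:\{\pm1\}^s\to\mathbb R$ satisfies $\mathbb E|g|^p\le k$ and $I_p(g)\le k$. Put $B=\lceil ke^k\rceil$. There are a family $\mathcal U$ of at most $k^{Ck}$ sets of size at most $k$, and real polynomials*
$$Q_a\in\operatorname{span}\{\chi_U:U\in\mathcal U\},\qquad a\in\mathbb Z\cap[-B,B],$$
*such that the least maximizer $\hat a(x)$ of $a\mapsto Q_a(x)$ satisfies $\|\hat a-g\|_p\le C$.*

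*Proof.* Since $t^{p/2}$ is subadditive, $I_2(|g|^{p/2})\le I_p(g)$. Thus $Y=|g|^p$ satisfies $\operatorname{Ent}(Y)\le2k$ by (8). Using $\mathbb EY\le k$ and $y\log(y/k)\ge-k/e$, we get
$$\mathbb E[Y\log_+(Y/k)]\le3k,\qquad\text{and hence}\qquad\mathbb E\big[|g|^p\mathbf 1\{|g|>B\}\big]\le3.$$
Clipping does not increase $I_p$, so we may assume $|g|\le B$.

Choose $J$ with $2B\le2^J<4B$, so that $J\le Ck$. Define
$$\varphi(t)=\big(2^{jp/2}e^{it/2^j}\big)_{j=0}^J\in\mathbb C^{J+1}.$$
For $t,t'\in[-B,B]$,
$$|\varphi(t)-\varphi(t')|^2\le C|t-t'|^p,\qquad|t-t'|^p\le1+C|\varphi(t)-\varphi(t')|^2.\tag{11}$$
The first inequality follows by summing $2^{jp}\min\{4,4^{-j}|t-t'|^2\}$, using $p<2$. For the second, when $|t-t'|\ge1$, keep the coordinate with $\frac12<2^{-j}|t-t'|\le1$.

Put $u_j=e^{ig/2^j}$. Then $2^{jp}I_p(u_j)\le k$ for each $j$, and (11) gives
$$\sum_j2^{jp}I_2(u_j)\le Ck.$$
Apply Lemma 2 to each $u_j$ with $\eta=k^{-2/(2-p)}$. The union $\mathcal U$ of the resulting families has at most $k^{Ck}$ members. The coordinatewise projection $v$ of $\varphi\circ g$ onto their span satisfies
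$$\mathbb E|v-\varphi\circ g|^2\le C+2(J+1)/k\le C.$$

Set $Q_a=\operatorname{Re}\langle v,\varphi(a)\rangle$. All $\varphi(a)$ have the same length, so $\hat a$ minimizes $|v-\varphi(a)|$. Comparing with an integer nearest to $g$ gives
$$|\varphi(\hat a)-\varphi(g)|\le2|v-\varphi(g)|+C.$$
The second inequality in (11) completes the proof. ∎

*Proof of the upper bound in Theorem 2.*

**Step 1: Reduction to binary digits.** Let $f\in\mathcal W^{1,p}$ and $b=\lceil\log_2(8/\varepsilon)\rceil$. Let $\mathcal A_i$ average coordinate $i$ over dyadic intervals of length $2^{-b}$, and put $\bar f=\mathcal A_1\cdots\mathcal A_df$. The fundamental theorem of calculus gives $\|f-\mathcal A_if\|_p\le2^{-b}\|\partial_if\|_p$.

The functions $Y_i=\mathcal A_{i+1}\cdots\mathcal A_d(f-\mathcal A_if)$ are martingale differences with sum $f-\bar f$. For $1\le p\le2$, the von Bahr–Esseen inequality [4] gives $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$. Hence
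$$\|f-\bar f\|_p\le2^{1-b}\le\varepsilon/4.$$

Regard $\bar f$ as a function of $bd$ independent binary digits, encoded as signs. Flipping digit $l$ of $x_i$ moves $x_i$ within a dyadic interval of length $2^{1-l}$. The corresponding discrete derivative of $f$ therefore has $L^p$ norm at most $2^{-l}\|\partial_if\|_p$. For $l\le b$, this flip commutes with cell averaging. Thus
$$I_p(\bar f)\le\sum_i\sum_{l\ge1}2^{-lp}\|\partial_if\|_p^p\le1.$$

Apply Proposition 2 to $k_1^{1/p}\bar f$, with $k_1=\lceil(C/\varepsilon)^p\rceil\asymp k$. We obtain
$$\|f-k_1^{-1/p}\hat a\|_p\le\varepsilon/2.$$
Do this for every entry of $F$. Fix an integer $K\le k^{Ck}$ bounding $k_1$, $2^b$, $2B+1$ and all the sizes $|\mathcal U|$.

**Step 2: Fetching the digits.** Use $H=d_xKk_1$ heads, one for each output row, each character $\chi_U$, and each factor of that character. The positional encoding of token $j$ stores:

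- the numbers $1,j,j^2$;
- for each head, the position $\tau$ containing the required digit;
- for each head, a vector in $\{0,1\}^{d_xb}$ selecting that digit;
- the coefficients of the polynomials $Q_a$ for column $j$ of $F$.

Unused factors have $\tau=1$ and zero selectors. Unused characters have zero coefficients.

In a given head, let token $i$ have key $(2i,-i^2)$ and value $X_{:,i}$, and let token $j$ have query $\lambda(\tau,1)$. This standard quadratic score equals $\lambda\tau^2-\lambda(i-\tau)^2$. The head output therefore converges to $X_{:,\tau}$ as $\lambda\to\infty$.

**Step 3: Evaluating the approximants.** First suppose that fetching is exact and threshold gates $\mathbf 1\{z\ge0\}$ are allowed. Six feed-forward layers perform the following operations.

1. Compare each fetched number with the multiples of $2^{-b}$. Its first $b$ digits are linear combinations of these comparisons.
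2. Multiply the digits by their selectors using (3), and count the ones in each set $U$.
3. Compute $\chi_U$ from this count by piecewise linear interpolation on $\{0,\dots,k_1\}$.
4. Apply (3) to the stored coefficients and the bits $(1+\chi_U)/2$. Each $Q_a$ is then a linear combination of available coordinates.
5. Compute all comparisons $\mathbf 1\{Q_a\ge Q_{a'}\}$.
6. For each $a$, use one threshold gate to test whether $a$ is the least maximizer. Output the sum of these indicators with weights $k_1^{-1/p}a$.

This needs $D,W\le K^C$, independently of $n$.

Now use softmax, and replace each threshold by $\sigma_R[\lambda z+1]-\sigma_R[\lambda z]$. This ramp takes values in $[0,1]$ and equals the threshold outside $(-1/\lambda,0)$.

If no entry of $X$ is a multiple of $2^{-b}$, the first layer gives the exact digits for all large $\lambda$. The later thresholds have only finitely many possible exact inputs, so they too are exact for large $\lambda$. The output is bounded uniformly in $\lambda$, because the last layer consists of ramps. By dominated convergence, some finite $\lambda$ adds at most $\varepsilon/2$ to the error of every entry. The parameter count is at most $nK^C$. ∎

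### 4.3 Proof of the Lower Bounds in Theorems 1 and 2

**Lemma 3.** *For each of the following two properties, there is a random function $h:[0,1]^d\to[-1,1]$ that has it almost surely:*

1. *$h$ is $C\sqrt k$-Lipschitz;*
2. *$\sum_i\|\partial_ih\|_p^p\le Cd(k/d)^{p/2}$.*

*In both cases, every fixed integrable $\phi$ satisfies*
$$\mathbb P\big(\|h-\phi\|_1\le\tfrac18\big)\le2e^{-|\Lambda_k|/32}.\tag{12}$$

*Proof.* With independent standard Gaussian coefficients, put
$$G(x)=|\Lambda_k|^{-1/2}\sum_{\nu\in\Lambda_k}\big(\zeta_\nu\cos(2\pi\nu\cdot x)+\zeta'_\nu\sin(2\pi\nu\cdot x)\big).$$
Each $G(x)$ is standard Gaussian, so $\mathcal C_1G(x)$ has median zero. Hence $\|\mathcal C_1G-\phi\|_1$ has mean at least $\mathbb E\min\{|G(0)|,1\}>1/2$. By orthogonality, it is $|\Lambda_k|^{-1/2}$-Lipschitz in the coefficients. Gaussian concentration [7] gives
$$\mathbb P\big(\|\mathcal C_1G-\phi\|_1\le\tfrac14\big)\le e^{-|\Lambda_k|/32}.\tag{13}$$

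The set $\Lambda_k$ is invariant under coordinate permutations and sign changes. Therefore
$$|\Lambda_k|^{-1}\sum_{\nu\in\Lambda_k}(\nu\cdot v)^2\le\frac kd|v|^2.\tag{14}$$
In particular, $\operatorname{Var}(\partial_iG(x))\le4\pi^2k/d$. By Markov's inequality, $h=\mathcal C_1G$ has property 2 with probability at least $1/2$. Conditioning on this event proves the second case.

For the first case, fix $x$. Consider $v\cdot\nabla G(y)$ for $|v|=1$ and $|y-x|\le k^{-1/2}$. By (14) and $|\nu|^2\le k$,
$$\mathbb E\big|v\cdot\nabla G(y)-v'\cdot\nabla G(y')\big|^2\le C\frac kd\big(|v-v'|^2+k|y-y'|^2\big).$$
These increments are dominated by those of
$$C\sqrt{k/d}\,\big(Z\cdot v+\sqrt k\,Z'\cdot(y-x)\big),$$
where $Z,Z'$ are independent standard Gaussian vectors. By the Sudakov–Fernique inequality [7], the expected suprema are ordered in the same way. Thus
$$\mathbb E\sup_{|y-x|\le k^{-1/2}}|\nabla G(y)|\le C\sqrt k.$$

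Let $E$ be the set of $x$ in the cube for which this supremum is at most $C_1\sqrt k$. For a large constant $C_1\ge2$, Markov's inequality shows that $E^c$ has measure at most $1/16$ with probability at least $1/2$. Condition on this event.

On $E$, the function $\mathcal C_1G$ is $C_1\sqrt k$-Lipschitz. For distances at most $k^{-1/2}$ this follows from the gradient bound, and for larger distances it follows from clipping. Extend it to the cube by McShane's formula [24], and clip again to obtain $h$. Then $\|h-\mathcal C_1G\|_1\le1/8$, so (13) implies (12). ∎

*Proof of the lower bounds.* Put $a=16\varepsilon$ and $N=N^*(\mathcal G,p,\varepsilon)$. Suppose that Lemma 3, with parameter $k'$, gives $ah\in\mathcal G$ almost surely. Then $h$ is within $1/16$ in $L^1$ of some $\mathcal C_1(\mathcal N_{1,1}/a)$, where $\mathcal N$ has at most $N$ parameters.

By Haussler's theorem [15], a $[-1,1]$-valued class of pseudo-dimension $V$ has an $L^1$ cover of radius $1/16$ and size at most $e^{C(V+1)}$. There are at most $N^5$ architectures. By (4), at most $e^{CN^8}$ balls of radius $1/8$ therefore contain $h$ almost surely. Now (12) gives $|\Lambda_{k'}|\le CN^8$. Since $N\ge2$, (2) yields
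$$N\ge M(k',d)^c.\tag{15}$$

It remains to choose $k'$. In each case, a small $\varepsilon_0$ ensures $k'\ge1$.

**Hölder functions.** Property 1 bounds the Hölder norm of $h$ by $C(k')^{\gamma/2}$. Take $k'=\lfloor c\varepsilon^{-2/\gamma}\rfloor$.

**Sobolev functions with $p\ge2$.** Property 2 allows $k'=\lfloor cd^{1-2/p}\varepsilon^{-2}\rfloor$.

In both cases $k\le Ck'$, so (2) and (15) complete the proof of Theorem 1.

**Sobolev functions with $p<2$.** Put $k'=\lfloor c\varepsilon^{-p}\rfloor\le d$, and apply Lemma 3 in the first $k'$ coordinates only. Property 2 gives $ah\in\mathcal W^{1,p}$. Estimate (12) still holds for functions $\phi$ of all $d$ coordinates, because averaging out the others does not increase the distance to $h$. Hence $N\ge M(k',k')^c\ge2^{ck'}$. Also $N\ge n$ by the parameter count. This completes the proof of Theorem 2. ∎

### 4.4 Proof of Theorem 3

Let $\Gamma$ map $(u_1,\dots,u_n)$ to $(x_1,\dots,x_n)$. It pushes the uniform measure forward to $\Pi$. Since
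$$|x_t-x_t'|\le A\sum_{s\le t}\rho^{t-s}|u_s-u_s'|,$$
Young's inequality shows that $\Gamma$ is $A/(1-\rho)$-Lipschitz. The maps $\Theta_0,\Theta$ define a $2A$-Lipschitz left inverse $\Gamma^-$. We take the constant in $m\ge n^C$ large, which also forces $n$ to be large.

**Step 1: Approximation error.** Put $k=\lfloor c_0\log m/\log n\rfloor\ge1$, with $c_0$ small. Then $M=M(k,d)\le(d+1)^k\le m^{Cc_0}$.

The function $f^*\circ\Gamma$ has Hölder norm at most $C$. Section 4.1 gives a network $\phi$ with $\|\phi-f^*\circ\Gamma\|_2\le Ck^{-\gamma/2}$, whose width and Lipschitz constant are at most $M^C$.

Each coordinate of $\Gamma^-$ is a Lipschitz function of at most $2d_x$ variables. Jackson's theorem and the interpolation in Step 4 of Proposition 1 approximate it uniformly to accuracy $\delta\le1/2$ with one hidden layer of width $\delta^{-C}$. Choose $\delta=M^{-C'}$ with $C'$ large, and compose with $\phi$. The result has three hidden layers and width at most $M^{C''}$. For small $c_0$, Lemma 1 gives
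$$\inf_{f\in\mathcal F_m}\|f-f^*\|_{L^2(\Pi)}^2\le Ck^{-\gamma}.\tag{16}$$

**Step 2: Statistical error.** The architecture has at most $Cm^{1/50}$ parameters. By (4), its pseudo-dimension is $V\le Cm^{4/25}$. Put $\ell_f=(f-y)^2-(f^*-y)^2$, so that $\mathbb E\ell_f=\|f-f^*\|_{L^2(\Pi)}^2$. For $s$ i.i.d. observations $Z_i$ with bounded responses, [14, Theorems 9.4 and 11.4] give
$$\mathbb E\sup_{f\in\mathcal F_m}\Big(\mathbb E\ell_f-\frac2s\sum_{i=1}^s\ell_f(Z_i)\Big)\le\frac{C(V+1)\log(s+1)}s.\tag{17}$$

Split the windows into residue classes modulo $n+\lceil\sqrt m\rceil$. Each class contains at least $c\sqrt m$ windows, separated by gaps of at least $\sqrt m$. Berbee's coupling [6] replaces the observations in one class by i.i.d. copies, changing each with probability at most $\beta_0m^{-r/2}$.

The losses are bounded, so (17) holds for each class with an extra term $Cm^{-r/2}$. Take the weighted average over the classes and use the minimizing property of $\hat f_m$:
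$$\mathbb E\|\hat f_m-f^*\|_{L^2(\Pi)}^2\le2\inf_{f\in\mathcal F_m}\|f-f^*\|_{L^2(\Pi)}^2+C\Big(\frac{m^{4/25}\log m}{\sqrt m}+m^{-r/2}\Big).$$
Together with (16), this proves the upper bound.

**Step 3: Lower bound.** Now put $k=\lceil24\log m/\log n\rceil\le n^{2/3}$. Then $M(k,d)\ge(d/k)^k\ge m^8$, so $|\Lambda_k|\ge m^2$.

Draw $h$ from the first case of Lemma 3. Set $f^*=a\,h\circ\Gamma^-$ with $a=ck^{-\gamma/2}$, so that $f^*\in\mathcal H^\gamma$. Let $\mathbb Q$ be the data law with the same tokens and with independent responses uniform on $[-2,2]$. For every $h$, the true data law is at most $2^m\mathbb Q$. Under $\mathbb Q$, any estimator $\hat f$ is independent of $h$. Thus (12), with $\phi=\hat f\circ\Gamma/a$, gives
$$\mathbb P\big(\|\hat f-f^*\|_{L^2(\Pi)}\le a/8\big)\le2^{m+1}e^{-m^2/32}\le\tfrac12.$$
The worst-case risk is therefore at least $a^2/128\ge c(\log n/\log m)^\gamma$. ∎

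### 4.5 Proof of Theorem 4

Put $s=\lfloor n/2\rfloor$; we may assume $s\ge1$. For $j\le s$, define
$$b_j=\mathbf 1\{F_{1,j}\ge\tfrac14\},\qquad\hat b_j=\mathbf 1\{\mathcal N_{1,j}\ge\tfrac14\}.$$
The vector $b$ is uniform on $\{0,1\}^s$ and independent of the first $s$ tokens. Moreover,
$$\mathbb P(\hat b_j\ne b_j)\le\mathbb P\big(|F_{1,j}-\tfrac14|\le\tfrac1{64}\big)+64\cdot2^{-10}=\tfrac18.$$
So $b$ and $\hat b$ differ in at most $s/4$ places with probability at least $1/2$.

Fix the first $s$ tokens. Their outputs depend on the other tokens only through the column averages entering the $L$ attention layers. Treat these averages as a free vector $z\in\mathbb R^{DL}$.

Any $K$ affine functions of $z$ produce at most $(K+1)^{DL}$ threshold patterns. Once the earlier activation patterns are fixed, the next $sW$ preactivations at these tokens are affine in $z$. The same holds for the $s$ final outputs. Hence $\hat b$ takes at most $(sW+1)^{DL(L+1)}$ values.

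By Hoeffding's inequality, each value is within Hamming distance $s/4$ of $b$ with probability at most $e^{-s/8}$. Averaging over the fixed tokens gives
$$\tfrac12\le(sW+1)^{DL(L+1)}e^{-s/8}.$$
Taking logarithms proves the theorem. Position-dependent biases change only the constant terms of the affine functions. ∎
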